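# Evaluating Decision Rules on a Finite User Base: How Much of the Winner's Curse Can Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

Launch rules for A/B tests can be compared by the returns they would have earned in past experiments. Chou et al. (2025) showed that, with i.i.d. units and Poisson sample sizes, leave-one-out cross-validation removes the winner's curse from this comparison. We determine how much of that guarantee survives when the winning arm is launched to the same finite user base that the experiment sampled. Each user is enrolled independently with probability $f\in(0,1)$ and assigned uniformly to one of $K$ arms. We fix $K$ and $f$, bound the second and fourth moments of the reward, allow at least $K$ metrics, and let the numbers of users and experiments grow. The minimax error for the hardest rule is then asymptotically an explicit positive fraction of the worst-case winner's curse. So is the minimax regret for the hardest pair of rules. The fraction is $1-\sqrt{1-f}$ for two or three arms. For $K\ge4$, a second formula takes over when $f<1-(K-2)^{-2}$. A finite-population correction to cross-validation attains the bound for all rules. With two arms, the ordinary proxy-metric rule is a hardest rule, and the worst-case bias of uncorrected leave-one-out cross-validation is more than twice the optimum.

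## 1 Introduction

A firm that runs many A/B tests needs a fixed procedure for turning each result into a launch. A typical *decision rule* is:

$$\texttt{Launch the treatment if its estimated effect on the proxy metric } S \texttt{ is positive.}\tag{1}$$

Chou, Gray, Kallus, Bibaut and Ejdemyr [1] score such a rule by what it would have earned on a north star metric $Y$ over $N$ past experiments. Scoring each winner on the data that picked it inflates the score, and this *winner's curse* does not average out. They show that a rescaled leave-one-out estimator is unbiased when units are i.i.d. and sample sizes are Poisson. Choosing among finitely many rules by this estimator therefore has vanishing regret as $N\to\infty$.

They motivate the limit $N\to\infty$ by the fact that a user base is finite. They motivate the Poisson assumption by the enrollment of a fixed share of traffic. Their model nevertheless treats the recipients of a launch as an infinite population. If each experiment enrolls a fraction $f$ of a finite user base, that model describes the limit $f\to0$.

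How much of the winner's curse can be removed when $f>0$? Suppose there are $K$ arms of expected size $M$, and the reward has second moment at most one and a bounded fourth moment. The worst-case winner's curse is asymptotically $m_K/\sqrt M$, where $m_K$ is the expected maximum of $K$ independent standard normals. We show that the fraction of it that must remain is

$$\kappa_K(f)=\begin{cases}1-\sqrt{1-f}, & (K-2)\sqrt{1-f}\le 1,\\[6pt] f\sqrt{\dfrac{K-2}{(K-1)\,\big(K-1-(K-2)f\big)}}, & (K-2)\sqrt{1-f}>1.\end{cases}\tag{2}$$

More precisely, for fixed $K$ and $f\in(0,1)$ we prove:

- **A lower bound for every method.** As $N,M\to\infty$ at any relative speed, there is a rule on $K$ metrics whose return no method can estimate with worst-case error below $(\kappa_K(f)-o(1))\,m_K/\sqrt M$. The same bound holds for the regret of choosing between two such rules. For $K=2$, the rule is (1).
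- **A matching estimator.** Shrinking the cross-validation correction by an explicit factor attains this error for every rule when $N/M\to\infty$. In the first case of (2), the factor is $\sqrt{1-f}$. A randomized version needs only $N,M\to\infty$ and runs the rule $2K+1$ times per experiment.
- **An example at every fixed size.** With two arms, three binary metrics and any $M\ge1$, no number of experiments distinguishes a proxy whose effect equals the north star effect for every user from a proxy that is pure noise.

For instance, if two-arm tests enroll half of the users, 29% of the worst-case winner's curse cannot be removed. The bias of uncorrected leave-one-out cross-validation can reach 71% of it.

This paper is closest to work on evaluating decisions across many small problems. Gupta and Kallus [2] use a Poisson leave-one-out identity to pool data across optimization problems. Gupta, Huang and Rusmevichientong [3] debias in-sample performance by finite differences. Chen et al. [4] obtain regret of order $N^{-1/2}$, optimal up to logarithms, for Gaussian estimates with known variances. In these models the sampling noise is known or can be learned from the units, and the error vanishes as $N\to\infty$. Koch et al. [5] prove a nonvanishing regret bound against an oracle that knows the sign of every effect. Our benchmark is only the better of two given rules.

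Our work also relates to design-based inference. Neyman [6] observed that the randomization variance of an estimated effect contains an unobservable term, and Aronow, Green and Lee [7] bound that term sharply. Abadie et al. [8] study how it depends on the sampling fraction. This term is the source of our lower bound. Sudijono, Dobriban and Tchetgen Tchetgen [9] give sharp minimax results for the average effect in one finite-population experiment. Imai and Li [10] cross-validate treatment rules under random sampling from a superpopulation. To our knowledge, the minimax error for the return of a data-dependent rule on a finite user base has not been determined before.

Several of our tools are borrowed. Rescaling resampled deviations by $\sqrt{1-f}$ is a familiar way to match a variance in survey sampling [11, 12]. Here the factor arises as a minimax compromise, and it is not always optimal when $K\ge4$. Our randomized choice between two rules follows Manski [13]. The upper bound in the second case of (2) uses Mulgund's proof of the simplex mean width conjecture [14].

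The paper proceeds as follows:

- Section 2 sets up the model.
- Section 3 gives the corrected estimators and their error bounds.
- Section 4 works out the two-arm proxy problem, including the example at fixed size.
- Section 5 proves the matching lower bound.

## 2 Framework and Notation

There are $U$ users and $N$ experiments, each with $K\ge2$ arms. If user $u$ receives arm $k$ of experiment $i$, we observe a vector of metrics $O^i_u(k)\in\mathbb R^J$. Its first coordinate $Y^i_u(k)$ is the reward, measured from a known baseline. These potential outcomes are fixed and do not depend on any other assignment. We call the whole array a *population*.

Fix $f\in(0,1)$ and put

$$p=f/K,\qquad q=1-f,\qquad M=pU.$$

The assignments $Z^i_u\in\{0,1,\dots,K\}$ are independent. Each arm has probability $p$, and the value $0$, meaning not enrolled, has probability $q$. The data from experiment $i$ are

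$$\mathbf O^i=\{(u,Z^i_u,O^i_u(Z^i_u)):Z^i_u\ne0\}.$$

A decision rule $D$ is any measurable map from such a data set to an arm. The reward of an arm is its average over the user base, and the return of a rule is its average reward over the experiments:

$$R_{ik}=\frac1U\sum_{u=1}^UY^i_u(k),\qquad \Gamma(D)=\frac1N\sum_{i=1}^NR_{iD(\mathbf O^i)}.$$

The *regret* of a choice $\hat D$ from a finite set $\mathcal D$ is $\max_{D\in\mathcal D}\Gamma(D)-\Gamma(\hat D)$.

Fix a constant $B>3$. Let $\sigma_i^2=\max_k U^{-1}\sum_uY^i_u(k)^2$ and $\nu_i=\max_kU^{-1}\sum_uY^i_u(k)^4$. The class $\mathcal P$ consists of all populations with

$$\frac1N\sum_{i}\sigma_i^2\le1,\qquad \frac1N\sum_i\nu_i\le B.\tag{3}$$

The first condition sets the scale and the second permits a normal approximation. The other metrics are unrestricted. We study

$$\mathrm{Err}=\sup_D\,\inf_{\hat\Gamma}\,\sup_{\mathcal P}\mathbb E|\hat\Gamma-\Gamma(D)|,\qquad \mathrm{Reg}=\sup_{|\mathcal D|=2}\,\inf_{\hat D}\,\sup_{\mathcal P}\mathbb E\Big[\max_{D\in\mathcal D}\Gamma(D)-\Gamma(\hat D)\Big].$$

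The procedures $\hat\Gamma$ and $\hat D$ may be randomized. They may use $U$, $f$, the rules and all user-level data.

The following quantities appear in both the upper and the lower bound:

$$g=\min\Big\{\frac{\sqrt q}{1+\sqrt q},\ \frac1{K-1}\Big\},\quad w^*=\frac q{q+fg},\quad \kappa=f\sqrt{\frac{g(1-g)}{q+fg}},\quad b=\frac{\kappa\, m_K}{\sqrt M}.\tag{4}$$

If $(K-2)\sqrt q\le1$, then $q+fg=\sqrt q$, so $w^*=\sqrt q$ and $\kappa=1-\sqrt q$. Otherwise $g=1/(K-1)$ and $w^*>\sqrt q$. In both cases $\kappa$ equals $\kappa_K(f)$ from (2).

Throughout, $C$ denotes a constant depending only on $K$, $f$ and $B$. We write $\Pi=I-\mathbf 1\mathbf 1^\top/K$ for the centering matrix on $\mathbb R^K$. We drop the index $i$ when discussing one experiment.

## 3 Proposed Methodology

We start from the two estimators of [1], normalized by the expected arm size. Let $\mathbf O_{-u}$ denote the data with user $u$ removed, and set

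$$\hat R^{naive}=\frac1M\sum_{u:Z_u\neq0}Y_u(Z_u)\,\mathbb 1\{D(\mathbf O)=Z_u\},\qquad \hat R^{CV}=\frac1M\sum_{u:Z_u\ne0}Y_u(Z_u)\,\mathbb 1\{D(\mathbf O_{-u})=Z_u\}.$$

For $w\in[0,1]$, define the blend

$$\hat R^w=\hat R^{naive}+w\,(\hat R^{CV}-\hat R^{naive}).$$

Its bias is the expectation of the selected coordinate of a random vector that does not depend on the rule.

**Lemma 3.1.** *Let*

$$\xi^w_k(z)=\frac{1-w}{p}\mathbb 1\{z=k\}+\frac wq\mathbb 1\{z=0\}-1,\qquad r_k=\frac1U\sum_uY_u(k)\,\xi^w_k(Z_u).$$

*For every rule, $\mathbb E[\hat R^w-R_{D(\mathbf O)}]=\mathbb E[r_{D(\mathbf O)}]$. The vector $r$ has mean zero. With $\Sigma_{kl}=U^{-1}\sum_uY_u(k)Y_u(l)$,*

$$M\operatorname{Cov}(r)=(1-w)^2\operatorname{diag}(\Sigma)+p\Big(\frac{w^2}q-1\Big)\Sigma.\tag{5}$$

*Proof.* The data set $\mathbf O_{-u}$ is independent of $Z_u$, and it equals $\mathbf O$ when $Z_u=0$. Hence

$$\frac1p\Pr\big(Z_u=k,\ D(\mathbf O_{-u})=k\big)=\Pr\big(D(\mathbf O_{-u})=k\big)=\frac1q\Pr\big(Z_u=0,\ D(\mathbf O)=k\big).\tag{6}$$

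Multiply by $wY_u(k)/U$ and sum over $u$ and $k$. This expresses $w\,\mathbb E\hat R^{CV}$ through the second term of $\xi^w_k$. The first and third terms give $(1-w)\hat R^{naive}$ and $-R_{D(\mathbf O)}$.

Direct calculation gives $\mathbb E\xi^w_k=0$ and $\mathbb E[\xi^w_k\xi^w_l]=(1-w)^2\delta_{kl}/p+w^2/q-1$. Independence across users then gives (5). ∎

The off-diagonal entries of $\Sigma$ involve two arms for the same user, so they are never observed. At $w=\sqrt q$ they drop out of (5). For larger $w$ we need their worst case, which is supplied by the following result.

**Simplex mean width theorem** (Mulgund [14, Corollary 2.7]). *If $G\in\mathbb R^K$ is a centered Gaussian vector whose coordinates have variance at most one, then $\mathbb E\max_kG_k\le\sqrt{K/(K-1)}\;m_K$.*

Define $\beta(w)\ge0$ by

$$\beta(w)^2=(1-w)^2+\frac f{K-1}\Big(\frac{w^2}q-1\Big)_+.$$

**Lemma 3.2.** *For every rule, every $w\in[0,1]$ and $M\ge1$,*

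$$\sqrt M\,\big|\mathbb E[\hat R^w-R_{D(\mathbf O)}]\big|\le\sigma\,\beta(w)\,m_K+C(1+\nu)M^{-1/6}.$$

*Moreover, $\beta(w^*)=\kappa$.*

*Proof.* By Lemma 3.1, the bias lies between $-\mathbb E\max_k(-r_k)$ and $\mathbb E\max_kr_k$. Let $G$ be centered Gaussian with covariance (5). Appendix A.1 shows that, for either sign,

$$\sqrt M\,\mathbb E\max_k(\pm r_k)\le\mathbb E\max_kG_k+C(1+\nu)M^{-1/6}.\tag{7}$$

Put $h=p(w^2/q-1)_+$. Let $\eta\sim\mathcal N(0,I)$ and $X\sim\mathcal N(0,\Sigma)$ be independent. The covariance of $G$ is at most $(1-w)^2\sigma^2I+h\Sigma$ in the semidefinite order. Since the maximum is convex,

$$\mathbb E\max_kG_k\le\mathbb E\max_k\big((1-w)\sigma\eta+\sqrt hX\big)_k.$$

If $h=0$, the right side equals $\sigma\beta(w)m_K$.

Otherwise replace $\eta$ by $\Pi\eta$. This subtracts the same mean-zero variable from every coordinate, so it preserves the expected maximum. Each coordinate now has variance at most

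$$\sigma^2\Big[(1-w)^2\,\frac{K-1}K+h\Big]=\sigma^2\beta(w)^2\,\frac{K-1}K.$$

The simplex mean width theorem bounds the expected maximum by $\sigma\beta(w)m_K$.

Finally, if $w^*=\sqrt q$, then $\beta(w^*)=1-\sqrt q=\kappa$. Otherwise $g=1/(K-1)$, and

$$\beta(w^*)^2=\frac{f^2g^2+fgq}{(q+fg)^2}-fg=\frac{f^2g(1-g)}{q+fg}=\kappa^2.\qquad∎$$

At $w=0$, the lemma bounds the winner's curse by $(1+o(1))\,m_K/\sqrt M$ over $\mathcal P$. This is attained when all arms have the same balanced $\pm1$ rewards and the rule picks the arm with the largest observed total. In that case the bias is $\mathbb E\max_kr_k$, and $\sqrt M\,\Pi r$ converges to $\mathcal N(0,\Pi)$. Thus $\kappa$ is indeed a fraction of the worst-case winner's curse.

Our bound on the fluctuations of $\hat R^{w^*}$ is small relative to $b$ only when $N$ is much larger than $M$. To remove this requirement, we replace the sum over single deletions by a few random group deletions. This is a finite-difference device in the spirit of [3].

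> **Corrected Cross-Validation Algorithm** (step size $t>0$)
>
> - For each experiment, arm $k$ and sign $s\in\{+,-\}$, form $\mathbf O^{k,s}$ from $\mathbf O$ by deleting each user $u$ in arm $k$ independently with probability $\min\{1,\ t\,(sY_u(k))_+/\sqrt M\}$.
> - For each rule, compute
> $$\tilde R=\hat R^{naive}+\frac{w^*}{t\sqrt M}\sum_{k=1}^K\Big[\mathbb 1\{D(\mathbf O^{k,+})=k\}-\mathbb 1\{D(\mathbf O^{k,-})=k\}\Big].$$
> - Report the average $\tilde\Gamma(D)$ of $\tilde R$ over the $N$ experiments.

**Lemma 3.3.** *For every rule, $|\mathbb E\tilde R-\mathbb E\hat R^{w^*}|\le Ct\sigma^2/\sqrt M$.*

*Proof.* Fix $k$ and $s$. Write $a_u=t(sY_u(k))_+/\sqrt M$, $d_u=\min(1,a_u)$ and $I_k=\mathbb 1\{D(\mathbf O)=k\}$.

For user $u$, deletion moves probability $pd_u$ from assignment $k$ to assignment $0$. Therefore $\Pr(D(\mathbf O^{k,s})=k)=\mathbb E[I_kL]$, where

$$L=\prod_u(1+d_u\zeta_{uk}),\qquad \zeta_{uk}=\frac pq\mathbb 1\{Z_u=0\}-\mathbb 1\{Z_u=k\}.$$

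The $\zeta_{uk}$ are centered and independent across users. Let $v=\sum_ud_u^2\,\mathbb E\zeta_{uk}^2$. Since $\sum_ua_u^2\le t^2\sigma^2/p$, we have $v\le Ct^2\sigma^2$. We claim that

$$\Big|\mathbb E\Big[I_k\Big(L-1-\sum_ud_u\zeta_{uk}\Big)\Big]\Big|\le2v.$$

If $v\le1$, expand $L$ into orthogonal products. The term in parentheses then has second moment at most $e^v-1-v\le v^2$. If $v>1$, the left side is at most $1+\sqrt v\le2v$.

Because $0\le a_u-d_u\le a_u^2$, replacing $d_u$ by $a_u$ in the linear term costs at most $Ct^2\sigma^2$. Subtracting the two signs gives

$$\Big|\Pr(D(\mathbf O^{k,+})=k)-\Pr(D(\mathbf O^{k,-})=k)-\frac t{\sqrt M}\sum_uY_u(k)\,\mathbb E[I_k\zeta_{uk}]\Big|\le Ct^2\sigma^2.$$

By (6), $M^{-1}\sum_{k,u}Y_u(k)\,\mathbb E[I_k\zeta_{uk}]=\mathbb E[\hat R^{CV}-\hat R^{naive}]$. Multiply the last display by $w^*/(t\sqrt M)$ and sum over $k$. ∎

Let $\hat\Gamma^{w^*}$ be the average of $\hat R^{w^*}$ over the experiments.

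**Theorem 3.4.** *Let $\mathcal D$ be any finite set of rules, and put $n=N/\log(2|\mathcal D|)$ and $t=n^{-1/4}$. Suppose $M\ge1$ and $n\ge1$. For every population in $\mathcal P$,*

$$\mathbb E\Big(\max_{D\in\mathcal D}|\hat\Gamma^{w^*}(D)-\Gamma(D)|-b\Big)_+\le C\,\frac{M^{-1/6}+\sqrt{M/n}}{\sqrt M},$$

$$\mathbb E\Big(\max_{D\in\mathcal D}|\tilde\Gamma(D)-\Gamma(D)|-b\Big)_+\le C\,\frac{M^{-1/6}+n^{-1/4}}{\sqrt M}.$$

*Proof.* Condition (3) implies $N^{-1}\sum_i\sigma_i\le1$. By Lemma 3.2, the absolute bias of $\hat\Gamma^{w^*}(D)$ is at most $b+CM^{-2/3}$ for every $D$. Lemma 3.3 adds $Ct/\sqrt M$ for $\tilde\Gamma(D)$.

For either estimator, let $W_i(D)$ be its error in experiment $i$. These errors are independent across $i$. If $|W_i(D)|\le F_i$ for all $D$, then symmetrization and the maximal inequality for Rademacher sums [16] give

$$\mathbb E\max_D\Big|\frac1N\sum_i\big(W_i(D)-\mathbb EW_i(D)\big)\Big|\le\sqrt{\frac8n}\,\Big(\frac1N\sum_i\mathbb EF_i^2\Big)^{1/2}.$$

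For $\hat R^{w^*}$, take $F_i=(K/p+1)\sigma_i$. The right side is at most $C/\sqrt n$.

For $\tilde R$, take

$$F_i=\max_k\Big|\frac1M\sum_{u:Z^i_u=k}Y^i_u(k)-R_{ik}\Big|+\frac K{t\sqrt M}.$$

Each difference inside the maximum has mean zero and variance at most $\sigma_i^2/M$. The right side is therefore at most $C(1+1/t)/\sqrt{nM}\le Cn^{-1/4}/\sqrt M$. ∎

**Corollary 3.5.** *Suppose $M\to\infty$ and $n\to\infty$. Uniformly over $\mathcal P$, maximizing $\tilde\Gamma$ has expected regret at most $(2+o(1))\,b$. If $|\mathcal D|=2$, a randomized choice has expected regret at most $(1+o(1))\,b$.*

*Proof.* Let $\varepsilon$ be the positive part in the second bound of Theorem 3.4, so that $\mathbb E\varepsilon=o(b)$. The maximizer has regret at most $2b+2\varepsilon$.

For two rules, let $\Delta=\Gamma(D_1)-\Gamma(D_2)$ and $\tilde\Delta=\tilde\Gamma(D_1)-\tilde\Gamma(D_2)$. Choose $D_1$ with probability $\rho$, where $\rho$ is $1/2+\tilde\Delta/(4b)$ clipped to $[0,1]$. If $\Delta\ge0$, the regret averaged over this last randomization is

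$$\Delta(1-\rho)\le(\tilde\Delta+2b)_+(1-\rho)+2\varepsilon=\frac{(4b^2-\tilde\Delta^2)_+}{4b}+2\varepsilon\le b+2\varepsilon.$$

The case $\Delta<0$ is symmetric. ∎

## 4 Example: Choosing a Proxy Metric on a Finite User Base

This section shows where the remaining error comes from in the main application of [1].

### 4.1 Setup

Let $K=2$, with arm 1 as control, and write $O_u(k)=(Y_u(k),S_u(k))$. The true and estimated effects on the proxy are

$$\tau_S=\frac1U\sum_u\big(S_u(2)-S_u(1)\big),\qquad \hat\tau_S=\frac1M\sum_{u:Z_u=2}S_u(2)-\frac1M\sum_{u:Z_u=1}S_u(1).$$

Rule (1), denoted $D_S$, launches arm 2 when $\hat\tau_S>0$. Define

$$\Omega=\frac1{2U}\sum_{u,k}O_u(k)O_u(k)^\top,\qquad H=\frac1U\sum_u\big(O_u(2)-O_u(1)\big)\big(O_u(2)-O_u(1)\big)^\top.$$

The matrix $\Omega$ describes variation within arms and can be estimated. The matrix $H$ describes individual treatment effects, which are never observed.

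### 4.2 Closed-Form Analysis

**Proposition 4.1.** *Let $U\to\infty$ with uniformly bounded outcomes. Suppose $\Omega$ and $H$ converge, and use the same symbols for their limits. Suppose also that $\sqrt M\tau_S\to\mu\in\mathbb R$ and $v=2\Omega_{22}-pH_{22}>0$. Then, with $\varphi$ the standard normal density,*

$$\sqrt M\;\mathbb E[\hat R^w-R_{D_S(\mathbf O)}]\ \longrightarrow\ \frac{2(1-w)\Omega_{12}-pH_{12}}{\sqrt v}\;\varphi\Big(\frac\mu{\sqrt v}\Big).\tag{8}$$

The proof is in Appendix A.2. Cross-validation ($w=1$) removes the term $\Omega_{12}$, as in [1], but it leaves $H_{12}$. It therefore undervalues a proxy whose individual effects agree with those on the north star.

Two cases of (8) explain the weight $\sqrt q$. Take $U$ even, $S=Y\in\{\pm1\}$ and $\sum_uY_u(1)=0$. Measure bias in units of $m_2/\sqrt M=1/\sqrt{\pi M}$.

- If $Y_u(2)=Y_u(1)$ for all users, the limiting bias is $1-w$.
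- If $Y_u(2)=-Y_u(1)$ for all users, the limiting bias is $(q-w)/\sqrt q$.

The two populations have the same marginal distributions. The first calls for $w=1$ and the second for $w=q$. The geometric mean $w=\sqrt q$ makes their biases equal and opposite.

For every $w$, the larger of the two absolute biases equals $\beta(w)$, so Lemma 3.2 is tight for two arms. In particular, uncorrected cross-validation has worst-case bias $f/\sqrt{1-f}$ in these units. This is $1+1/\sqrt q>2$ times $\kappa$. It exceeds the worst-case bias of the naive estimator once $f>(\sqrt5-1)/2$.

| Enrolled fraction $f$ | 0.05 | 0.2 | 0.5 | 0.8 |
|---|---|---|---|---|
| Naive | 1 | 1 | 1 | 1 |
| Leave-one-out, $K=2$ | 0.051 | 0.224 | 0.707 | 1.789 |
| Corrected, $K=2$ or $3$ | 0.025 | 0.106 | 0.293 | 0.553 |
| Corrected, $K=5$ | 0.022 | 0.094 | 0.274 | 0.548 |

*Table 1: Limiting worst-case bias in units of $m_K/\sqrt M$, computed from the formulas above.*

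### 4.3 A Perfect Proxy and a Useless One

The next example keeps $U$ fixed and lets only $N$ grow, as in [1].

**Proposition 4.2.** *Let $K=2$ and $M\ge1$, with three metrics $Y,S,S'$ taking values in $\{\pm1\}$. For any method of choosing between $D_S$ and $D_{S'}$, the worst-case expected regret has limit inferior at least $f/(12\sqrt M)$ as $N\to\infty$.*

*Proof.* Draw all $Y^i_u(k)$ and $S'^{\,i}_u(k)$ as independent fair signs, and set

$$S^i_u(1)=-Y^i_u(2),\qquad S^i_u(2)=-Y^i_u(1).$$

Every user's treatment effect on $S$ equals that user's effect on $Y$, while $S'$ is pure noise. Yet each enrolled user shows three independent fair signs. Exchanging the roles of $S$ and $S'$ therefore leaves the law of the data unchanged. Averaged over the two labelings, any method picks the noise proxy with probability $1/2$.

The noise proxy has expected return zero. For the perfect proxy, let $W=M\hat\tau_S$. Given the assignments, $U(R_2-R_1)$ equals $W$ plus independent fair signs. Its expected return is thus $\mathbb E[W_+]/U=\mathbb E|W|/(2U)$.

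The variable $W$ is a sum of $U$ independent terms, each equal to $+1$ or $-1$ with probability $f/2$ and zero otherwise. Hence $\mathbb EW^2=2M$ and $\mathbb EW^4\le2M+3(2M)^2\le4(2M)^2$. Hölder's inequality gives

$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{\sqrt{2M}}2.$$

As $N\to\infty$, both returns converge in $L^1$ to their expectations. The limit inferior of the average regret is therefore at least $\sqrt{2M}/(8U)=\sqrt2f/(16\sqrt M)\ge f/(12\sqrt M)$. The worst case over fixed populations is at least this average. ∎

## 5 A Matching Lower Bound

We now construct two distributions over populations that produce exactly the same law of the data. They give one rule returns close to $+b$ and $-b$, respectively.

### 5.1 Setup

Besides the reward, each outcome contains a proxy vector $S_u(j)\in\mathbb R^K$ whose entries sum to zero. This takes $K-1$ metrics. Define

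$$T=\frac1M\sum_{u:Z_u\ne0}S_u(Z_u),\qquad D_+(\mathbf O)=\arg\max_kT_k,\qquad D_-(\mathbf O)=\arg\min_kT_k,$$

with ties going to the lowest index. For $K=2$, use the $j$th entry of $S_u(j)$ as the scalar proxy $S$. Then $T=(-\hat\tau_S,\hat\tau_S)$, so $D_+=D_S$ and $D_-=D_{-S}$.

With $g$ from (4), put $\gamma=Kg$ and

$$\Psi=\gamma I+(1-\gamma)\mathbf 1\mathbf 1^\top.$$

This matrix has unit diagonal and eigenvalues $\gamma$ and $K(1-(K-1)g)$. It is a correlation matrix because $0<g\le1/(K-1)$. In the second case of (2), this constraint binds, and $\Psi$ is the Gram matrix of a regular simplex.

Independently for each experiment, draw $X_1,\dots,X_U$ i.i.d. from $\mathcal N(0,\Psi)$. For $a>0$, let

$$\bar X=\frac1U\sum_u\Pi X_u,\qquad X_u^{(a)}=X_u+(a-1)\bar X.$$

This operation multiplies the average differences between arms by $a$. Since $\Pi\Psi=\gamma\Pi$, both $\operatorname{Cov}(\bar X)$ and $\operatorname{Cov}(X_u,\bar X)$ equal $\gamma\Pi/U$. Hence

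$$\operatorname{Cov}\big(X_u^{(a)},X_{u'}^{(a')}\big)=\delta_{uu'}\Psi+(aa'-1)\frac\gamma U\Pi.\tag{9}$$

Let $e_j$ be the $j$th coordinate vector, and set $Q_j=\Pi(I-\Psi e_je_j^\top)=\Pi-\gamma\Pi e_je_j^\top$. Thus $Q_jX_u$ is the centered residual from regressing $X_u$ on its $j$th coordinate. We have $Q_j\Psi Q_j^\top=\gamma\Pi-\gamma^2\Pi e_je_j^\top\Pi$, and

$$Q_j\Psi e_j=0,\qquad\sum_jQ_j=(K-\gamma)\Pi,\qquad\sum_jQ_j\Psi Q_j^\top=\gamma(K-\gamma)\Pi.\tag{10}$$

Fix $A\ge1$ and $c\in(0,1)$. For a sign $s=\pm1$, common to all experiments, define the population

$$Y_u(j)=c\,e_j^\top X_u^{(A)},\qquad S_u(j)=s\,Q_jX_u^{(1/A)}.$$

Let $\mathbb P_s$ denote the joint law of this population and the assignments. The reciprocal factors $A$ and $1/A$ are chosen to cancel the second term of (9). They let us reduce the variance of $T$ without changing its covariance with the true effects.

### 5.2 Results

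**Lemma 5.1.** *For all $N$ and $U$, the data have the same law under $\mathbb P_+$ and $\mathbb P_-$.*

*Proof.* Condition on the assignments in one experiment. The observed rewards and proxies are jointly Gaussian and centered. For enrolled users $u$ and $u'$, equation (9) gives

$$\operatorname{Cov}\big(S_u(Z_u),Y_{u'}(Z_{u'})\big)=sc\,\delta_{uu'}\,Q_{Z_u}\Psi e_{Z_{u'}}.$$

This is zero by (10). The observed proxies are therefore jointly independent of the observed rewards. Their law is symmetric, so changing $s$ does not change the law of the data. The experiments are independent, which completes the proof. ∎

**Lemma 5.2.** *Let $N,U\to\infty$. Under $\mathbb P_s$, the population belongs to $\mathcal P$ with probability tending to one. Moreover, $\sqrt M\,\Gamma(D_\pm)\to\pm s\theta$ in probability, where*

$$\theta=\frac{c\,m_K\,f\sqrt{g(1-g)}}{\sqrt{1-(1-A^{-2})f(1-g)}}.\tag{11}$$

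*Proof.* All moments of $\bar X$ tend to zero. By the law of large numbers, $\sigma_i^2\to c^2<1$ and $\nu_i\to3c^4<B$ in $L^1$ as $U\to\infty$. Their averages over $i$ converge in $L^1$ uniformly in $N$. This proves the first claim.

Consider one experiment. Its vector of arm rewards is $R=c(A\bar X+\bar x\mathbf 1)$, where the scalar $\bar x=(KU)^{-1}\sum_u\mathbf 1^\top X_u$ has mean zero. Thus $\mathbb E[R_{D_\pm}]=c\,\mathbb E[(A\bar X)_{D_\pm}]$.

Let $M_j$ be the realized size of arm $j$, and put $\bar Q=\sum_j(M_j/M)Q_j$. Given the assignments $Z$, the pair $(A\bar X,T)$ is centered Gaussian. Using (9) and $\operatorname{Cov}(A\bar X,X_u^{(1/A)})=\gamma\Pi/U$, we obtain

$$\begin{aligned}
M\operatorname{Cov}(A\bar X\mid Z)&=A^2p\gamma\,\Pi,\\
M\operatorname{Cov}(A\bar X,T\mid Z)&=sp\gamma\,\Pi\bar Q^\top,\\
M\operatorname{Cov}(T\mid Z)&=\sum_j\frac{M_j}MQ_j\Psi Q_j^\top-(1-A^{-2})\,p\gamma\,\bar Q\Pi\bar Q^\top.
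\end{aligned}$$

Each $M_j/M$ tends to one in probability. By (10), $\sqrt M(A\bar X,T)$ converges in law to a centered Gaussian pair $(V,T_\infty)$. This pair has $\operatorname{Cov}(V,T_\infty)=s\chi\Pi$ and $\operatorname{Cov}(T_\infty)=v\Pi$, where

$$\chi=p\gamma(K-\gamma),\qquad v=\gamma(K-\gamma)\big[1-(1-A^{-2})f(1-g)\big]>0.$$

Here we used $p(K-\gamma)=f(1-g)$. It follows that $\mathbb E[V\mid T_\infty]=s(\chi/v)T_\infty$ and $\mathbb E\max_k(T_\infty)_k=\sqrt v\,m_K$.

The coordinates of $T_\infty$ are almost surely distinct. The law of $\sqrt MA\bar X$ does not depend on $U$, which gives uniform integrability. Therefore

$$\sqrt M\,\mathbb E[R_{D_\pm}]\to\pm sc\,\chi\, m_K/\sqrt v=\pm s\theta.$$

Finally, $M\,\mathbb E\|R\|^2$ is bounded in $U$, and the experiments are i.i.d. So $\sqrt M\,\Gamma(D_\pm)$ has variance $O(1/N)$. ∎

**Theorem 5.3.** *Fix $K\ge2$, $J\ge K$, $f\in(0,1)$ and $B>3$. As $N\to\infty$ and $U\to\infty$ at any relative speed,*

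$$\sqrt M\,\mathrm{Err}\to\kappa_K(f)\,m_K,\qquad \sqrt M\,\mathrm{Reg}\to\kappa_K(f)\,m_K.$$

*The lower bounds hold for the single rule $D_+$ and for the pair $\{D_+,D_-\}$, respectively.*

*Proof.* The upper bounds are Theorem 3.4 and Corollary 3.5, whose error terms do not depend on the rules.

For the lower bounds, set any extra metrics to zero. Let $E$ be the event that the population lies in $\mathcal P$, and let $\ell(x)=\min(|x|,2\theta)$. For any estimator,

$$\begin{aligned}
\sup_{\mathcal P}\sqrt M\,\mathbb E|\hat\Gamma-\Gamma(D_+)|&\ge\frac12\sum_{s=\pm1}\mathbb E_s\Big[\ell\big(\sqrt M(\hat\Gamma-\Gamma(D_+))\big)\mathbb 1_E\Big]\\
&\ge\frac12\sum_{s=\pm1}\mathbb E_s\,\ell\big(\sqrt M\hat\Gamma-s\theta\big)-o(1)\\
&\ge\theta-o(1).
\end{aligned}$$

The second line uses Lemma 5.2 and the fact that $\ell$ is bounded and Lipschitz. The $o(1)$ term does not depend on the estimator. The third line uses Lemma 5.1 and the inequality $\ell(x-\theta)+\ell(x+\theta)\ge2\theta$.

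For selection, Lemma 5.1 gives $\mathbb P_+(\hat D=D_-)+\mathbb P_-(\hat D=D_+)=1$. By Lemma 5.2, outside an event of vanishing probability, $E$ holds and either mistake costs $(2\theta-o(1))/\sqrt M$. The worst-case expected regret is therefore at least $(\theta-o(1))/\sqrt M$.

These bounds hold for every fixed $c$ and $A$. As $c\to1$ and $A\to\infty$, the value (11) tends to $m_Kf\sqrt{g(1-g)/(q+fg)}=\kappa m_K$. ∎

The lower bounds also hold if $T$ uses ordinary sample means, because the covariance limits in Lemma 5.2 are unchanged.

The exact constant uses large $A$, so that north star effects are many standard errors in size. Weak effects already give most of the bound when $f$ is moderate. At $A=1$, a true difference between arms has variance at most $2fg/M$, which is below the nominal sampling variance $2/M$. As $c\to1$, the value (11) is then $\sqrt{q+fg}\;\kappa m_K\ge\sqrt{1-f}\;\kappa m_K$.

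## 6 Conclusion

On a finite user base, additional experiments cannot remove the whole winner's curse. Under independent enrollment, equal allocation and the moment bounds (3), the fraction that remains in the worst case is asymptotically $\kappa_K(f)$. The error in the cumulative return $N\Gamma$ can therefore grow linearly in $N$, whatever the method. The fraction tends to zero as $f\to0$, in agreement with the unbiasedness result of [1]. It tends to one as $f\to1$, so tests that enroll nearly everyone leave almost no room to improve on the naive estimator in the worst case.

The result concerns returns to the same users who were eligible for the experiment. It is relevant when individual responses persist after launch. If the launch reaches fresh users from an infinite population, the target in [1] is the appropriate one. The result is also a worst case over individual effects. When these are known to be small, (8) shows that ordinary cross-validation has little bias for the proxy rule.

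Three questions remain open. For more than two candidate rules, our upper bound on regret is twice the lower bound for a pair. We have not optimized the remainder terms in Theorem 3.4. Finally, unequal allocation may call for a separate correction weight in each arm.

## Appendix

### A.1 Derivation of the Normal Approximation (7)

We apply Lindeberg's replacement argument to a smoothed maximum, as in [15]. Let $Y_u=(Y_u(k))_k$, and write $\pm\sqrt M\,r=\sum_ux_u$ with

$$x_u=\pm\frac{\sqrt M}U\big(Y_u(k)\,\xi^w_k(Z_u)\big)_k.$$

The $x_u$ are independent and centered, and $\|x_u\|\le C\|Y_u\|/\sqrt U$. Let $G_u$ be independent centered Gaussian vectors with the same covariances. Then

$$\sum_u\big(\mathbb E\|x_u\|^3+\mathbb E\|G_u\|^3\big)\le CU^{-3/2}\sum_u\|Y_u\|^3\le C(1+\nu)M^{-1/2}.$$

The function $F(x)=\alpha^{-1}\log\sum_ke^{\alpha x_k}$ satisfies $0\le F(x)-\max_kx_k\le\alpha^{-1}\log K$. Its third derivatives are bounded by $C\alpha^2$.

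Replace the $x_u$ by the $G_u$ one at a time, and expand $F$ to second order at each step. The first two moments match, so the total change in $\mathbb EF$ is at most $C\alpha^2(1+\nu)M^{-1/2}$. Taking $\alpha=M^{1/6}$ gives (7). ∎

### A.2 Proof of Proposition 4.1

By Lemma 3.1 and $\mathbb Er_1=0$, the bias equals $\mathbb E[(r_2-r_1)\mathbb 1\{\hat\tau_S>0\}]$. We also have

$$\hat\tau_S-\tau_S=\frac1U\sum_u\big[S_u(2)\xi^0_2(Z_u)-S_u(1)\xi^0_1(Z_u)\big],\qquad \mathbb E[\xi^w_k\xi^0_l]=\frac{1-w}p\delta_{kl}-1.$$

It follows that

$$M\operatorname{Cov}(r_2-r_1,\hat\tau_S)=2(1-w)\Omega_{12}-pH_{12},\qquad M\operatorname{Var}(\hat\tau_S)=2\Omega_{22}-pH_{22}.$$

By (5), $M\operatorname{Var}(r_2-r_1)=2(1-w)^2\Omega_{11}+p(w^2/q-1)H_{11}$, which also converges.

The summands of $\sqrt M(r_2-r_1,\ \hat\tau_S-\tau_S)$ are independent and uniformly $O(U^{-1/2})$. The central limit theorem therefore applies, and the bounded second moments give uniform integrability.

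For a Gaussian pair $(V,W)$ with $\mathbb EV=0$ and $W\sim\mathcal N(\mu,v)$, regressing $V$ on $W$ gives $\mathbb E[V\mathbb 1\{W>0\}]=\operatorname{Cov}(V,W)\,\varphi(\mu/\sqrt v)/\sqrt v$. This yields (8). ∎
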